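# A Curse of Dimensionality for the Projection Error of Cutoff Networks in Neural Control of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural control solves an evolution PDE by steering the parameters of a network. Its error analysis assumes that the right-hand side of the PDE is close in $L^2$ to the tangent space of the model. We bound the cost of this assumption for the Dirichlet heat equation on the cube in large dimension $d$. The model is the usual boundary cutoff times an arbitrary $C^2$ network that reads its input only through a dense affine layer. If the assumption holds with small tolerance $\varepsilon$ on a neighborhood, of fixed relative size in the first layer, of one parameter that fits the normalized first eigenfunction, then the model has at least $\exp(c\min\{d,1/\varepsilon\})$ parameters. For rotation-invariant first-layer weights satisfying a moment condition and a nondegeneracy condition, normalized training loss $\varepsilon^2$ requires $\exp(c\min\{d,\sqrt d/\varepsilon\})$ parameters. For $\varepsilon\ge d^{-1/2}$, the latter exponent is optimal in this class up to a logarithm. Both bounds follow from an inverse trace inequality, on random hyperplanes, for arbitrary function spaces of dimension at most $e^{cd}$.

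## 1. Introduction

Neural networks are attractive for high-dimensional PDEs because they can represent many functions of $d$ variables with few parameters. Gaby, Ye and Zhou [10] use them to approximate the solution operator of $\partial_tu=F[u]$. They fix a model $u_\theta$ with $\theta\in\Theta\subset\mathbb R^m$ and learn a vector field $V$ by minimizing the mean of $\|V(\theta)\cdot\nabla_\theta u_\theta-F[u_\theta]\|_2^2$ over $\theta$. A new initial value is then handled by fitting $\theta_0$ and integrating $\dot\theta=V(\theta)$.

The analysis of this method rests on the *projection error*
$$\mathcal E(\theta)=\min_{V\in\mathbb R^m}\|V\cdot\nabla_\theta u_\theta-F[u_\theta]\|_2 .$$
Assumption 2 of [10] requires $\mathcal E\le\varepsilon$ throughout $\bar\Theta$. Their Theorem 3.6 then gives a solution error of the form $e^{Ct}(\varepsilon_0+\varepsilon t)$, where $\varepsilon_0$ is the fitting error. The assumption is verified there for Galerkin models and networks that emulate them, and its cost for general deep networks is left open.

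We study this cost for the heat equation and the cutoff construction tested in [10, Section 4.4]. Every tangent vector of that model vanishes on the boundary, while $\Delta u_\theta$ usually does not, so the residual has a boundary layer. A layer at a known location is cheap to resolve. However, changing the first-layer weights moves the boundary relative to the features computed by the rest of the network. We show that these features can then resolve the layer only about as well as polynomials of degree $\log m$. Our contributions are the following.

1. We prove an inverse trace inequality on random hyperplanes for every function space of dimension $r\le e^{cd}$, with a constant of order $\log^2r$ (Proposition 3.2).
2. We show that, for large $d$ and small $\varepsilon$, either Assumption 2 or the conclusion of Theorem 3.6 in [10] forces $m\ge\exp(c\min\{d,1/\varepsilon\})$. Here $\Theta$ must contain first-layer perturbations, of fixed relative size, of a parameter that fits a suitable initial value (Theorem 3.3 and Corollary 3.4).
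3. We bound the normalized training loss below by $cd/(d+\log^2m)$ for large $d$, $m\le e^{cd}$, and nondegenerate rotation-invariant parameter laws with bounded moments (Theorem 3.5). This covers Gaussian tanh networks of any depth. A polynomial model nearly attains the bound.

Section 2 reviews earlier work. Section 3 proves the lower bounds, and Section 4 gives two examples. Section 5 discusses extensions and limitations, and Section 6 concludes.

## 2. Related Work

### 2.1. Methods that evolve network parameters

The projection error also governs evolutional networks [6] and Neural Galerkin schemes [4]. Zhang, Chen, Vanden-Eijnden and Peherstorfer [19] bound the solution error in terms of it and discuss its growth when tangent spaces collapse. Feischl, Lasser, Lubich and Nick [7] develop an error analysis in terms of a regularized version. Gaby and Ye [9] construct a network and an open parameter set on which it is arbitrarily small. Their statement bounds neither the size of the network nor the thickness of the set. Imposing boundary values by a cutoff factor is a standard device; see [14].

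### 2.2. Lower bounds for linear approximation

Lower bounds for approximating families of ridge functions from a fixed linear space go back to Barron [1]. Later results include [18, 12] and the spectral characterization of Wu and Long [17]. Ghorbani, Mei, Misiakiewicz and Montanari [11] show that random and tangent features of shallow networks behave like polynomials of limited degree. Lanthaler and Stuart [15] prove a different kind of lower bound, for learning general classes of operators.

### 2.3. Differences from existing results

The linear approximation bounds above use one fixed measure for the error. In our problem the domain moves with the parameter, and an approximant may be arbitrarily large just outside it. We handle this with the normalization that Forster [8] used for sign-rank. Razborov and Sherstov [16] combined Forster's method with polynomial degree bounds, and Klartag [13] used the same normalization to study marginals. Our second moment computation for random projections follows Diaconis and Freedman [5]. To our knowledge, the resulting trace inequality and the lower bounds for $\mathcal E$ are new.

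## 3. Lower Bounds

### 3.1. Cutoff models and their tangent spaces

Let $\Omega=(0,1)^d$, $F=\Delta$, $a(s)=4s(1-s)$ and $\alpha(x)=\prod_{i=1}^da(x_i)$. We consider
$$u_\theta=\alpha N_\theta,\qquad N_\theta(x)=N(Wx+b;\eta),\qquad\theta=(W,b,\eta)\in\mathbb R^m,\tag{3.1}$$
where $W\in\mathbb R^{d_1\times d}$, $b\in\mathbb R^{d_1}$, and $N$ is any jointly $C^2$ real function. In particular $m\ge d+1$. The residual network used for the heat equation in [10] has this form.

Put $n=d-1$, $Q=(0,1)^n$, $\bar x=(x_2,\dots,x_d)$ and $\bar\alpha(\bar x)=\prod_{j\ge2}a(x_j)$. Vectors in $\mathbb R^n$ are indexed by $2,\dots,d$. Let $\mu$ be the probability measure on $(0,1)$ with density $\frac{15}8a^2$. Note that $\|\alpha\|_2^2=(8/15)^d$.

Let $V_\theta$ be the minimizer of least norm in the definition of $\mathcal E(\theta)$. It is a Borel function of $\theta$. Put $r_\theta=V_\theta\cdot\nabla_\theta u_\theta-\Delta u_\theta$. On $\mathbb R\times Q$, the product rule gives
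$$\frac{r_\theta}{\bar\alpha}=a(x_1)\big(V_\theta\cdot\nabla_\theta N_\theta-\Delta N_\theta\big)+8N_\theta-2a'(x_1)\partial_1N_\theta+a(x_1)\sum_{j\ge2}\frac{8N_\theta-2a'(x_j)\partial_jN_\theta}{a(x_j)}.\tag{3.2}$$
In particular, the boundary value of the residual does not depend on the control:
$$r_\theta(0,\bar x)=8\bar\alpha(\bar x)\,(N_\theta-\partial_1N_\theta)(0,\bar x).\tag{3.3}$$

Let $E_\theta$ be the span of the functions $\partial_{\theta_i}N_\theta$ and the spatial derivatives of $N_\theta$ of orders $0$, $1$ and $2$. Then $\dim E_\theta\le2m^2$.

**Lemma 3.1.** *Let $\mathcal Ax=Ax+v$ be invertible and let $\theta'=(WA,b+Wv,\eta)$. Then $N_{\theta'}=N_\theta\circ\mathcal A$, and every element of $E_{\theta'}$ equals $h\circ\mathcal A$ for some $h\in E_\theta$.*

*Proof.* The first claim is immediate. The chain rule gives the second for spatial derivatives and for derivatives in $b$ and $\eta$. The derivative in $W_{ij}$ is $x_j(\partial_iN)(W\mathcal Ax+b;\eta)$. Since $x_j$ is an affine function of $\mathcal Ax$, this is a combination of derivatives of $N_\theta$ in $W$ and $b$, evaluated at $\mathcal Ax$. ∎

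Changing the first layer in this way therefore supplies no new features.

### 3.2. An inverse trace inequality for arbitrary spaces

We write points of $\mathbb R\times Q$ as $(t,y)$, where $t$ is now a spatial coordinate, and put $Y=[-1,1]\times Q$. For a positive integer $k$, let
$$w\sim\mathcal N(0,\sigma^2I_n),\qquad\sigma^2=\frac1{16nk},\qquad z_w(t,y)=t+w\cdot y.\tag{3.4}$$
Define $\omega(z)=\min\{1,(k^2z)^{-2}\}$ for $0<z<1$ and $\omega(z)=0$ otherwise. The weight $\omega(z_w)$ is supported on one side of the hyperplane $z_w=0$.

We use the following form of Forster's normalization [2]; see also [8, 13].

> Let $\nu$ be a Borel probability measure on $\mathbb R^\ell\setminus\{0\}$ with $\nu(Z)<\dim Z/\ell$ for every proper nonzero subspace $Z$. Then some invertible matrix $A$ satisfies $\int(Ae)(Ae)^\top|Ae|^{-2}\,d\nu(e)=I/\ell$.

**Proposition 3.2.** *For every $\Lambda\ge1$ there is $C$ such that the following holds whenever $C\le k\le n/C$. Let $E$ be a linear space of real Borel functions on $\mathbb R\times Q$ with $\dim E\le e^k$, and let $w\mapsto R_w\in E$ be Borel. Let $y$ be independent of $w$, with density $f\le\Lambda^n$ on $Q$. Then*
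$$\mathbb P\big(|R_w(-w\cdot y,y)|\ge1\big)\le Ck^2\,\mathbb E_w\int_YR_w^2\,\omega(z_w)f(y)\,dt\,dy+4e^{-k}.\tag{3.5}$$

*Proof.* Let $D=C_1k$, where the integer $C_1=C_1(\Lambda)\ge4$ is chosen in Step 2. The constant $C$ is chosen last, so $k$ and $n/D$ may be assumed large in terms of $\Lambda$ and $C_1$.

Let $\varphi_y$ be the Gaussian density of $-w\cdot y$. On $Y$, define
$$\Phi(t,y)=\varphi_y(t)\,\mathbb P_w\big(|R_w(t,y)|\ge1\ \big|\ w\cdot y=-t\big),\qquad\Psi(t,y)=\mathbb E_w\big[R_w(t,y)^2\omega(z_w)\big].$$
For every Borel $h\ge0$ supported in $Y$,
$$\int_Yh\Phi=\mathbb E_w\int_Q\big(h\,1_{\{|R_w|\ge1\}}\big)(-w\cdot y,y)\,dy.\tag{3.6}$$
We claim that the set $B=\{\Phi>145D^2\Psi+e^{-k}\}\subset Y$ has volume $|B|\le(4\Lambda)^{-n}$. Suppose it does not.

*Step 1: normalization.* Add the constants to $E$, and let $\mathbf e=(e_1,\dots,e_r)$ be a basis. Then $r\le2e^k$ and $\mathbf e$ never vanishes. Choose a nonzero subspace $Z\subset\mathbb R^r$ of least dimension $\ell$ such that $B'=B\cap\{\mathbf e\in Z\}$ satisfies $|B'|\ge(\ell/r)|B|$. Let $P$ be the uniform probability measure on $B'$.

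By minimality, $P(\mathbf e\in Z')<\dim Z'/\ell$ for all proper nonzero subspaces $Z'\subset Z$. Hence there is an isomorphism $A:Z\to\mathbb R^\ell$ such that $\hat e=A\mathbf e/|A\mathbf e|$ satisfies $\int\hat e\hat e^\top dP=I/\ell$. Put $\rho=|A\mathbf e|^{-2}$. For each $R\in E$ there is $v\in\mathbb R^\ell$ with
$$\rho R^2=(v\cdot\hat e)^2\ \text{ on }B',\qquad|v|^2=\ell\int\rho R^2\,dP.\tag{3.7}$$
Taking $R=1$ shows that $\rho$ is bounded. The $y$-marginal of $P$ has density at most $2r(4\Lambda)^n\le(8\Lambda)^n$.

*Step 2: high frequencies.* Let $\Gamma_w(\xi)=\int\hat e\hat e^\top e^{i\xi z_w}\,dP$. Expanding the Frobenius norm and using $|\hat e|=1$ gives
$$\mathbb E_w\|\Gamma_w(\xi)\|_F^2\le\iint e^{-\sigma^2\xi^2|y-y'|^2/2}\,dP\,dP'.$$
Define $\beta$ by $8\Lambda\sqrt{2\pi e}\,\beta=e^{-2}$. Pairs with $|y-y'|\ge\beta\sqrt n$ contribute at most $e^{-\beta^2\xi^2/(32k)}$. For the other pairs, use either the volume of a ball or the full Gaussian integral. They contribute at most
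$$(8\Lambda)^n\min\Big\{(2\pi e\beta^2)^{n/2},\Big(\frac{2\pi}{\sigma^2\xi^2}\Big)^{n/2}\Big\}\le e^{-2n}\min\{1,(\beta\sigma|\xi|)^{-n}\}.$$
Put $H=D/1000$ and $X_w=\int_{|\xi|>H}\|\Gamma_w(\xi)\|_F\,d\xi$. Taking square roots and integrating yields
$$\mathbb EX_w\le\frac{64k}{\beta^2H}\,e^{-\beta^2H^2/(64k)}+\frac{4e^{-n}}{\beta\sigma}\le e^{-6D}.$$
For the last inequality, note that $H^2/k=10^{-6}C_1D$, and take first $C_1$ and then $n/D$ large.

Call $w$ *good* if $X_w\le e^{-4D}$ and $P(|w\cdot y|>1)\le1/(2\ell)$. For each $y\in Q$ we have $\mathbb P_w(|w\cdot y|>1)\le2e^{-8k}$. By Markov's inequality, $w$ fails to be good with probability at most $e^{-2D}+4\ell e^{-8k}\le e^{-6k}$.

*Step 3: reduction to polynomials.* Let $|v|=1$. The image of the measure $(v\cdot\hat e)^2P$ under $z_w$ has mass $1/\ell$ and Fourier transform $v^\top\Gamma_wv$. For almost every $w$ we have $X_w<\infty$. Then this measure has a continuous density $p=p_{w,v}\ge0$, and
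$$p(0)\le H+X_w.\tag{3.8}$$

Suppose $w$ is good. Then $\int_{-2}^2p\ge1/(2\ell)\ge e^{-D}$. Restricting the Fourier inversion integral to $|\xi|\le H$ changes $p$ by at most $e^{-4D}$. On $[-2,2]$, the restricted integral differs from its Taylor polynomial of degree $D-1$ by at most
$$H(2H)^D/D!\le H(e/500)^D\le e^{-4D}.$$
Lemma A.1 therefore gives
$$p(0)\le145D^2\int p\,\omega=145D^2\int(v\cdot\hat e)^2\omega(z_w)\,dP.\tag{3.9}$$
By homogeneity, (3.9) holds for all $v$.

*Step 4: the contradiction.* Apply Lebesgue's differentiation theorem in $t$ to the bounded function $1_{B'}\hat e\hat e^\top$. For each $y\in Q$, the variable $-w\cdot y$ has a density. So for almost every $w$, the point $(-w\cdot y,y)$ is a point of differentiation for almost every $y$. Dominated convergence then gives, for all $v$,
$$p_{w,v}(0)=\frac1{|B'|}\int_Q\big(1_{B'}(v\cdot\hat e)^2\big)(-w\cdot y,y)\,dy.$$

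Now use (3.6) with $h=\rho1_{B'}/|B'|$. For good $w$, bound the indicator by $R_w^2$ and apply (3.7) and (3.9). For the other $w$, bound it by $1$ and apply (3.7) with $R=1$ and (3.8). We obtain
$$\int\rho\Phi\,dP\le145D^2\int\rho\Psi\,dP+\ell\big(He^{-6k}+e^{-6D}\big)\int\rho\,dP\le\int\rho\,\big(145D^2\Psi+e^{-k}\big)\,dP.$$
The left side is finite, $\rho>0$, and $B'\subset B$. This contradicts the definition of $B$ and proves the claim.

*Step 5: integration.* By (3.6), the left side of (3.5) is at most $2e^{-8k}+\int_Y\Phi f$. The integral over $Y\setminus B$ is at most $145D^2\int_Y\Psi f+2e^{-k}$. Since $\Phi\le\varphi_y$, and $\varphi_y\le\sigma^{-1}$ when $|y|\ge1$,
$$\int_B\Phi f\le\Lambda^n\operatorname{vol}\{|y|\le1\}+\sigma^{-1}4^{-n}\le e^{-k}.$$
Adding these bounds proves (3.5). ∎

### 3.3. Projection error near a fitted initial value

Let $\theta_0=(W,b,\eta)$, and let $W_1$ be the first column of $W$. For $0<\delta\le1/4$, define
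$$\mathcal U_\delta(\theta_0)=\big\{(W+W_1q^\top,\ b+sW_1,\ \eta):\ q\in\mathbb R^d,\ |q|\le2\delta,\ |s|\le\delta\big\}.$$
This set lies within Euclidean distance $\sqrt5\,\delta|W_1|$ of $\theta_0$, and within distance $2\delta|W_1|_\infty$ in the maximum norm. For example, it lies in $(-1,1)^m$ whenever $\theta_0\in[-\frac12,\frac12]^m$.

**Assumption A.** We have $\|u_{\theta_0}-g\|_2\le\delta^{3/2}/32$ for a function $g(x)=\phi(x_1)G(\bar x)$ with $|\phi(s)|\ge s$ on $(0,\frac12)$, $\|G\|_{L^2(Q)}=1$ and $G^2\le\Lambda^n$.

The normalized first eigenfunction $g=\prod_i\sqrt2\sin(\pi x_i)$ qualifies with $\Lambda=2$. Up to scaling, it is the function $g_1$ of [10, Section 4.4].

**Theorem 3.3.** *There is $c=c(\Lambda)>0$ such that, under Assumption A, every model (3.1) with $\delta^{-2}+\log m\le cd$ satisfies*
$$\sup_{\theta\in\mathcal U_\delta(\theta_0)}\mathcal E(\theta)\ge\frac{c\,\delta^2}{\delta^{-2}+\log m}.$$

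*Proof.* Let $k=\lceil C_2(\delta^{-2}+\log m)\rceil$ with $C_2=C_2(\Lambda)$ large. For small $c$, this $k$ is in the range of Proposition 3.2. For $s\in[\delta/2,\delta]$ and $\lambda\in\{1,1+\delta\}$, put
$$\mathcal Ax=(s+\lambda x_1-w\cdot\bar x,\ \bar x).$$
Let $\theta(s,\lambda,w)$ be the parameter obtained from $\theta_0$ in Lemma 3.1. It belongs to $\mathcal U_\delta(\theta_0)$ when $|w|\le\delta$.

We first find a nonzero boundary residual. Write $\bar s=s-w\cdot y$. By (3.3), the residual at $(0,y)$ is
$$r^\lambda=8\bar\alpha(y)\,(N_{\theta_0}-\lambda\partial_1N_{\theta_0})(\bar s,y).$$
Thus $(1+\delta)r^1-r^{1+\delta}=8\delta\bar\alpha(y)N_{\theta_0}(\bar s,y)$. Since $0<a\le1$ on $(0,1)$, it follows that
$$\max_\lambda|r^\lambda|\ge3\delta\,|u_{\theta_0}(\bar s,y)|\qquad\text{if }0<\bar s<1.\tag{3.10}$$

Draw $s$ uniformly, $w$ from (3.4), and $y$ with density $G^2$, independently. Both $\mathbb E|w|^2$ and $\mathbb E(w\cdot y)^2$ are at most $1/(16k)$. So with probability at least $0.9$ we have $|w|\le\delta$ and $|w\cdot y|\le\delta/4$. In that case $\delta/4\le\bar s<1/2$ and $|g(\bar s,y)|\ge\delta|G(y)|/4$.

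Given $(w,y)$, the density of $\bar s$ is at most $2/\delta$. Hence
$$\mathbb P\Big(0<\bar s<1,\ |u_{\theta_0}-g|(\bar s,y)>\tfrac\delta8|G(y)|\Big)\le\frac{128}{\delta^3}\|u_{\theta_0}-g\|_2^2\le\frac18.$$
By (3.10), with probability at least $3/4$ we have $|w|\le\delta$ and $\max_\lambda|r^\lambda|\ge\delta^2|G(y)|/3$. We can therefore fix $s$ and $\lambda$ so that
$$\mathbb P\big(|w|\le\delta,\ |r^\lambda|\ge\delta^2|G(y)|/3\big)\ge3/8.$$

Use the coordinates $t=\lambda x_1-w\cdot\bar x$ and $y=\bar x$. Then $\mathcal Ax=(s+t,y)$, $z_w=\lambda x_1$ and $dt\,dy=\lambda\,dx$. Define
$$R_w(t,y)=\frac{3\,r_{\theta(s,\lambda,w)}(x)}{\delta^2G(y)},$$
with $R_w=0$ if $|w|>\delta$ or $G(y)=0$.

Let $\mathcal P$ be the span of the polynomials of degree at most three in $(t,y)$ and their quotients by each single factor $a(y_j)$. Then $\dim\mathcal P\le d^4$. By (3.2) and Lemma 3.1, $r_{\theta(s,\lambda,w)}/\bar\alpha$ is a sum of products of an element of $\mathcal P$ and a function $h(s+t,y)$ with $h\in E_{\theta_0}$. So all the $R_w$ lie in one space of dimension at most $2d^4m^2\le e^k$.

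Proposition 3.2 with $f=G^2$ now gives
$$\frac38\le Ck^2\,\frac{9\lambda}{\delta^4}\sup_{\mathcal U_\delta(\theta_0)}\mathcal E^2+4e^{-k},$$
which proves the theorem. ∎

The theorem assumes no bound on $N$, on its derivatives, or on the control. It also limits the error estimate of [10] itself, however that estimate is proved.

**Corollary 3.4.** *Fix $\delta$ and $\Lambda$. Suppose that Assumption A holds and that $\Theta\supset\mathcal U_\delta(\theta_0)$ is open. Suppose also that one of the following holds.*

1. *$\mathcal E\le\varepsilon$ on $\Theta$.*
2. *There are a continuous field $V$ and a constant $C'$ such that, from every $\theta\in\Theta$, a solution of $\dot\theta_t=V(\theta_t)$ satisfies $\|u_{\theta_t}-e^{t\Delta}u_\theta\|_2\le e^{C't}\varepsilon t$ for all small times $t>0$. Here $e^{t\Delta}$ is the Dirichlet heat semigroup.*

*Then $m\ge\exp(c\min\{d,1/\varepsilon\})$ whenever $d\ge1/c$ and $\varepsilon\le c$, where $c=c(\delta,\Lambda)>0$.*

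*Proof.* The function $u_\theta\in H^2\cap H_0^1$ lies in the domain of the Dirichlet Laplacian. Dividing the inequality in (2) by $t$ and letting $t\to0$ gives $\|V(\theta)\cdot\nabla_\theta u_\theta-\Delta u_\theta\|_2\le\varepsilon$. So (2) implies (1). Under (1), Theorem 3.3 gives $\delta^{-2}+\log m\ge c(\Lambda)\min\{d,\delta^2/\varepsilon\}$. For large $d$ and small $\varepsilon$, the term $\delta^{-2}$ can be absorbed. ∎

### 3.4. The training loss

For a probability law $\pi$ on the parameters, the training loss of every Borel control field is at least
$$\ell_*(\pi)=\mathbb E_{\theta\sim\pi}\,\mathcal E(\theta)^2,$$
and the field $V_\theta$ attains this value. When $\pi$ is rotation invariant, we can add the contributions of $d$ faces.

**Assumption B.** The law $\pi$ is invariant under $(W,b,\eta)\mapsto(WO,b,\eta)$ for every orthogonal matrix $O$. For some $\gamma>0$ and $M\ge1$,
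$$\mathbb E_\pi\int\big(N_\theta^2+|\nabla N_\theta|^2\big)\,d\mu^d\le\gamma^2M^2,\tag{3.11}$$
$$\mathbb P_{\theta\sim\pi,\ \bar x\sim\mu^n}\big(|N_\theta-\partial_1N_\theta|(0,\bar x)\ge\gamma\big)\ge\tfrac12.\tag{3.12}$$

By (3.3), condition (3.12) says that $\Delta u_\theta$ is typically not small on the boundary. It holds with $\gamma=1/2$ whenever the network has an independent standard Gaussian output bias.

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, under Assumption B, every model (3.1) with $K:=\sqrt d+\log(mM)\le cd$ satisfies*
$$\ell_*(\pi)\ge c\,\gamma^2\|\alpha\|_2^2\,\frac d{K^2}.\tag{3.13}$$
*Consequently there is an absolute $c'>0$ with the following property. If Assumption B holds, $d\ge1/c'$, $\varepsilon\le c'$ and $\ell_*(\pi)\le\varepsilon^2\gamma^2\|\alpha\|_2^2$, then*
$$mM\ge\exp\big(c'\min\{d,\sqrt d/\varepsilon\}\big).\tag{3.14}$$

*Proof.* Rescale $N$ so that $\gamma=1$, and put $k=\lceil51K\rceil$. Taking $c$ small makes $d$ large and puts $k$ in the range of Proposition 3.2 with $\Lambda=2$. All $o(1)$ terms below tend to zero as $d\to\infty$, uniformly in the model.

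Let $f=(15/8)^n\bar\alpha^2$ be the density of $\mu^n$, and let
$$Q_i=\Big\{y\in Q:\ \sum_ja(y_j)^{-2}\le in\Big\},\qquad i=2,3.$$
Since $\int a^{-2}d\mu=15/8$, the law of large numbers gives $\mu^n(Q_2)=1-o(1)$.

*Step 1: separating the faces.* Define
$$I_i=\mathbb E_\pi\int_\Omega r_\theta^2\,\omega(x_i)\,1_{\{(x_j)_{j\ne i}\in Q_3\}}\,dx.$$
The $I_i$ are equal, by invariance under coordinate permutations. If $(x_j)_{j\ne i}\in Q_3$, then $a(s)\le4s$ gives $\sum_{j\ne i}\omega(x_j)\le48n/k^4\le1$. So the $d$ weights sum to at most $2$ at every point, and
$$dI_1\le2\ell_*(\pi).\tag{3.15}$$

*Step 2: rotating one face.* Put $\chi=\sqrt{1+|w|^2}$ and define $x=O_w(t,y)$ by
$$x_1=\frac{t+w\cdot y}\chi,\qquad\bar x=y-\tau w,\qquad\tau=\frac{t+x_1}{1+\chi}.$$
This is the rotation through the angle $\arctan|w|$ in the plane spanned by the first coordinate axis and $(0,w)$. Let $\theta_w=(WO_w^\top,b,\eta)$. For every fixed $w$, $\theta_w$ has law $\pi$. By Lemma 3.1, each element of $E_{\theta_w}$, viewed as a function of $(t,y)$, belongs to $E_\theta$.

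The rotation also moves the other faces, and we control this next. Write $a(x_j)=a(y_j)(1+\zeta_j)$, so that
$$\zeta_j=-\frac{\tau w_ja'(y_j)+4\tau^2w_j^2}{a(y_j)},\qquad S:=\sum_j\zeta_j.\tag{3.16}$$
Call $(w,t,y)$ *admissible* if $|w|_\infty\le d^{-0.7}$, $y\in Q_2$, $|t|\le1$ and $0\le z_w<1$. In that case $|\tau|\le1$ and $\sum_j\zeta_j^2\le128d^{-0.4}$. With $J=\lceil d^{1/3}\rceil$, it follows for large $d$ that
$$|\zeta_j|\le d^{-1/6},\qquad\bar x\in Q_3,\qquad|S|\le J,\qquad f(\bar x)=e^{2S+o(1)}f(y).\tag{3.17}$$
The multiplier $\Pi=(1+S/J)^J$ then satisfies $\max\{0,1+S\}\le\Pi\le e^S$. In particular, $\Pi^2f(y)\le2f(\bar x)$.

*Step 3: a common space.* Put $L=\lceil12K/\log d\rceil$. Let $\tilde r_w(t,y)$ be the right side of (3.2) at $(\theta_w,x)$, with each $1/a(x_j)$ replaced by
$$\frac1{a(y_j)}\sum_{l=0}^{L-1}(-\zeta_j)^l.$$
At admissible points this expression equals $(1-(-\zeta_j)^L)/a(x_j)$, and $|\zeta_j|^L\le e^{-2K}$. Since $\bar x\in Q_3$, we get
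$$\Big|\tilde r_w-\frac{r_{\theta_w}(x)}{\bar\alpha(\bar x)}\Big|\le24d\,e^{-2K}a(x_1)\big(|N_{\theta_w}|+|\nabla N_{\theta_w}|\big)(x).\tag{3.18}$$

Define $R_w=1_{\{|w|_\infty\le d^{-0.7}\}}1_{Q_2}(y)\,\Pi\,\tilde r_w$. The space $\mathcal P$ from the proof of Theorem 3.3 contains $1$, every $\zeta_j$, and $S$. Thus $\Pi\tilde r_w$ is a sum of products of $J+L$ elements of $\mathcal P$ and one element of $E_\theta$. For fixed $\theta$, all the $R_w$ therefore lie in a space of dimension at most
$$2m^2d^{4(J+L)}\le e^k.$$
We apply (3.5) and average over $\theta\sim\pi$.

*Step 4: the interior term.* Only admissible points contribute. There we have $\omega(z_w)\le\omega(x_1)$, $\Pi^2f(y)\le2f(\bar x)$ and $dt\,dy=dx$. Using (3.18), (3.11) and $M\le e^K$, we obtain
$$\mathbb E\int_YR_w^2\,\omega(z_w)f(y)\,dt\,dy\le4(15/8)^nI_1+Cd^2e^{-2K}.$$

*Step 5: the boundary term.* Let $y\sim\mu^n$ and $t=-w\cdot y$. Let $\mathcal G$ be the event that $(w,t,y)$ is admissible and $|S|\le0.01$. Since $\sigma\le d^{-3/4}$, admissibility has probability $1-o(1)$. For $y\in Q_2$, the Gaussian variable $\sum_jw_ja'(y_j)/a(y_j)$ has variance at most $2/k$. At admissible points, $\sum_jw_j^2/a(y_j)\le2d^{-0.4}$. So (3.16) gives $\mathbb P(\mathcal G)=1-o(1)$.

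For fixed $w$, the map $y\mapsto\bar x=y+w(w\cdot y)/(1+\chi)$ is linear with determinant $\chi\ge1$. By (3.17), $f(y)\,dy\le1.1f(\bar x)\,d\bar x$ on $\mathcal G$. Applying (3.12) to $\theta_w$ gives
$$\mathbb P\big(\mathcal G\text{ and }|N_{\theta_w}-\partial_1N_{\theta_w}|(0,\bar x)<1\big)\le0.55.$$
On $\mathcal G$ we have $\Pi\ge0.99$ and $R_w=8\Pi\,(N_{\theta_w}-\partial_1N_{\theta_w})(0,\bar x)$. The averaged left side of (3.5) is therefore at least $0.4$.

Since $k^2d^2e^{-2K}=o(1)$, Steps 4 and 5 give
$$0.4\le Ck^2(15/8)^nI_1+o(1).$$
Together with (3.15), this proves (3.13).

Under the hypotheses of the last assertion, either $K>cd$ or $K\ge\sqrt{cd}/\varepsilon$. Subtracting $\sqrt d$ gives (3.14). ∎

## 4. Examples

### 4.1. Gaussian networks of any depth

Take a feed-forward network whose $C^2$ activation and its first derivative are bounded by one in absolute value, such as $\tanh$ or $\sin$. Let all parameters be independent centered Gaussians. Give each weight variance one divided by the number of inputs to its neuron, and give the output bias variance one.

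The law is rotation invariant, and (3.12) holds with $\gamma=1/2$. The weights of each layer are independent of its inputs. By induction over the layers, every neuron $h$ satisfies $\mathbb E|\nabla h(x)|^2\le1$, and hence $\mathbb E|\nabla N_\theta(x)|^2\le1$. Also $1\le\mathbb EN_\theta(x)^2\le2$. So (3.11) holds with $M^2=12$.

For large $d$ and $m\le e^{cd}$, Theorem 3.5 gives
$$\mathbb E\|V(\theta)\cdot\nabla_\theta u_\theta-\Delta u_\theta\|_2^2\ \ge\ \frac{c\,d}{d+\log^2m}\ \mathbb E\|u_\theta\|_2^2$$
for every Borel control field $V$. The constant does not depend on the depth or the widths. In particular, the relative loss stays above an absolute constant for all $m\le e^{\sqrt d}$.

### 4.2. A model that nearly attains the bound

**Proposition 4.1.** *For every even $j\ge0$ there are a model (3.1) with $m=d^2+d+\binom{d+j}j$ and a law $\pi$ satisfying Assumption B with $\gamma=M=1$, such that*
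$$\ell_*(\pi)\le\frac{240\,d}{(j+3)(j+4)}\,\|\alpha\|_2^2.$$

*Proof.* Let $d_1=d$, and let $N(\cdot\,;\eta)$ be the polynomial of total degree at most $j$ with coefficient vector $\eta$. Under $\pi$, let $W$ have independent standard Gaussian entries, let $b=0$, and let $\eta$ represent the constant $1$. Assumption B holds with $\gamma=M=1$. Almost surely $W$ is invertible, so the tangent space contains $\alpha$ times every polynomial of degree at most $j$.

Let $h$ minimize $\int_0^1h^2$ among polynomials of degree at most $j+2$ with $h(0)=h(1)=1$. Expansion in Legendre polynomials gives
$$\int_0^1h^2=\Big(\sum_{i\le j+2,\ i\text{ even}}(2i+1)\Big)^{-1}=\frac2{(j+3)(j+4)}.$$
Minimality gives $\int_0^1ha=0$, so $h/a$ has mean zero under $\mu$.

The function $q=8(h-1)/a$ is a polynomial of degree at most $j$, and $\Delta\alpha=-8\alpha\sum_i1/a(x_i)$. The tangent vector $\alpha\sum_iq(x_i)$ therefore leaves the residual $8\alpha\sum_ih(x_i)/a(x_i)$. Its summands are orthogonal, so its squared norm is $64d\cdot\frac{15}8\|\alpha\|_2^2\int_0^1h^2$. ∎

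Let $m_*(d,\varepsilon)$ be the least $m$ for which some model (3.1) and some law satisfying Assumption B with $\gamma=M=1$ have $\ell_*\le\varepsilon^2\|\alpha\|_2^2$. Take $j=2\lceil8\sqrt d/\varepsilon\rceil$ and use $\binom{d+j}j\le(e(d+j)/j)^j$. Together with Theorem 3.5, this gives
$$c\,\frac{\sqrt d}\varepsilon\ \le\ \log m_*(d,\varepsilon)\ \le\ C\,\frac{\sqrt d}\varepsilon\,\log\big(2+\varepsilon\sqrt d\big)\qquad(d^{-1/2}\le\varepsilon\le c).$$
At $\varepsilon=d^{-1/2}$ the optimal size is thus $e^{\Theta(d)}$. The example shows sharpness within the class covered by the theorem. It gives no upper bound for tanh networks.

## 5. Variations and Generalizations

**Reaction terms.** Let $F[u]=\nu\Delta u+\psi(u)$, where $\nu>0$ and $\psi$ is a polynomial of degree $j$ with $\psi(0)=0$. This includes the Allen–Cahn equation. The reaction term vanishes on the boundary. In the proof of Theorem 3.3, it is a combination of the functions $a(x_1)^l\bar\alpha(y)^lN_{\theta_0}(s+t,y)^l$ with $1\le l\le j$, which add at most $j(d+1)^{2j}$ dimensions. So Theorem 3.3 holds with its right side multiplied by $\nu$ and with $c=c(\Lambda,j)$.

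**Restricted controls.** Freezing parameters or regularizing the least squares problem cannot reduce the residual below $\mathcal E$. Theorem 3.5 therefore also applies to such schemes, with $m$ counting both frozen and moving parameters.

**Limitations.** The results concern the $L^2$ residual and error estimates that are linear in time near zero. They do not bound the error at a fixed positive time along a selected trajectory. The constants are not optimized, and we draw no numerical conclusion for the ten-dimensional experiment in [10], whose sampling law also need not satisfy Assumption B. Models that read $x$ directly, in addition to $Wx+b$, are outside (3.1). Such models can contain explicit boundary layer functions.

## 6. Conclusion and Future Work

For cutoff networks with a dense input layer, a small projection error for the Dirichlet heat equation is expensive in high dimension. This holds near fitted initial values under Assumption A, and on average under Assumption B, for every depth and every smooth activation. In the second setting we determined the logarithm of the required size up to a logarithmic factor for $d^{-1/2}\le\varepsilon\le c$.

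It remains open whether that factor belongs in the lower bound, and whether Theorem 3.3 can gain the factor $\sqrt d$ of Theorem 3.5. It would also be useful to find the corresponding rates in $H^{-1}$, where boundary layers carry less weight.

## Appendix A. A polynomial inequality

**Lemma A.1.** *Let $D\ge k\ge1$ be integers, with $D$ larger than an absolute constant. Let $p\ge0$ be continuous on $[-2,2]$ with $\int_{-2}^2p\ge e^{-D}$. Suppose that $|p-q|\le2e^{-4D}$ on $[-2,2]$ for a real polynomial $q$ of degree at most $D$. Then $p(0)\le145D^2\int_0^1p\,\omega$.*

*Proof.* We use two classical facts [3] about a polynomial $h$ of degree at most $j$, where $j\ge1$. Chebyshev's growth inequality gives $\max_{[-2,2]}|h|\le10^j\max_{[0,1]}|h|$. Markov's inequality $\max_{[0,1]}|h'|\le2j^2\max_{[0,1]}|h|$ implies
$$\max_{[0,1]}|h|\le8j^2\int_0^1|h|.\tag{A.1}$$

Put $\kappa=2e^{-4D}$. For large $D$ we have $\max_{[-2,2]}|q|\ge e^{-D}/5$. Since $\omega\ge D^{-4}$ on $(0,1)$ and $10e<e^4$, the two facts give
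$$\int_0^1p\,\omega\ge D^{-4}\Big(\frac{(10e)^{-D}}{40D^2}-\kappa\Big)\ge\kappa.$$

Let $T_k$ be the Chebyshev polynomial, and put
$$h(z)=\Big(\frac{1-T_k(1-2z)}{2k^2z}\Big)^2.$$
This is a polynomial of degree $2k-2$ with $h(\sin^2s)=\big(\sin ks/(k\sin s)\big)^4$. Hence $h(0)=1$ and $0\le h\le\omega$ on $(0,1)$. Applying (A.1) to $qh$, which has degree at most $3D$, gives
$$p(0)\le|q(0)|+\kappa\le72D^2\Big(\int_0^1p\,\omega+\kappa\Big)+\kappa\le145D^2\int_0^1p\,\omega.\qquad∎$$

## References

1. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
2. K. J. Böröczky, E. Lutwak, D. Yang, and G. Zhang. Affine images of isotropic measures. *J. Differential Geom.* 99, 2015.
3. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
4. J. Bruna, B. Peherstorfer, and E. Vanden-Eijnden. Neural Galerkin schemes with active learning for high-dimensional evolution equations. arXiv:2203.01360.
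5. P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.
6. Y. Du and T. A. Zaki. Evolutional deep neural network. *Phys. Rev. E* 104, 2021.
7. M. Feischl, C. Lasser, C. Lubich, and J. Nick. Regularized dynamical parametric approximation. arXiv:2403.19234.
8. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
9. N. Gaby and X. Ye. Approximation of solution operators for high-dimensional PDEs. arXiv:2401.10385.
10. N. Gaby, X. Ye, and H. Zhou. Neural control of parametric solutions for high-dimensional evolution PDEs. arXiv:2302.00045.
11. B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
12. D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. arXiv:2102.02336.
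13. B. Klartag. Super-Gaussian directions of random vectors. arXiv:1512.03282.
14. I. E. Lagaris, A. Likas, and D. I. Fotiadis. Artificial neural networks for solving ordinary and partial differential equations. *IEEE Trans. Neural Networks* 9, 1998.
15. S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
16. A. A. Razborov and A. A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.* 39, 2010.
17. L. Wu and J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *J. Mach. Learn. Res.* 23, 2022.
18. G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. arXiv:1904.00687.
19. H. Zhang, Y. Chen, E. Vanden-Eijnden, and B. Peherstorfer. Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations. arXiv:2404.01145.
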